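\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\conp}{\stackrel{p}{\rightarrow}}
\newcommand{\conl}{\stackrel{L}{\rightarrow}}
\newcommand{\E}{\mathrm E}
\newcommand{\Pp}{\mathrm P}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{Necessary and Sufficient Conditions for Asymptotic Normality\\ in the Estimation of Linear Diversity Indices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Grabchak proved that their estimator of a linear diversity index is asymptotically normal on finite alphabets. We determine exactly when this holds on a countable alphabet, under any deterministic normalization, for every index whose weights are bounded and eventually monotone. The influence function must lie in the domain of attraction of the normal law, and the bias must be negligible on the corresponding scale. The same criterion governs the plug-in estimator. It gives a complete classification for R\'enyi's entropy of every positive order, including a normal law with a nonstandard rate at order $1/2$. We also prove a Berry--Esseen bound with an absolute constant, which yields the exact error of the normal approximation for Shannon's entropy under power tails.\\

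\noindent\textbf{keywords:} diversity indices; entropic basis; countable alphabets; asymptotic normality; Berry--Esseen bound.
\end{abstract}

\section{Introduction}

Populations of species, words or cell types often contain a long tail of rare categories. An infinite alphabet is a natural model for them, and one would like to know when the usual normal approximation for an estimated diversity index remains valid in that model. Zhang and Grabchak (2016) showed that the familiar indices are, up to monotone transformations, linear combinations of an entropic basis. They constructed an estimator for such linear indices, and their main limit theorem (Theorem 2 there) states that it is asymptotically normal when the weights are bounded, the alphabet is finite and the limiting variance is positive.

Several sufficient conditions are known for infinite alphabets. For Shannon's entropy, see Zhang and Zhang (2012) for the plug-in estimator, X.~Zhang (2013) for the estimator of Z.~Zhang (2012), and Chen et al.\ (2018) for the Miller--Madow and jackknife estimators. Grabchak and Zhang (2018) treat the plug-in estimator of $\sum_kf(p_k)$ when $f'$ is H\"older continuous. This covers R\'enyi's entropy of order $r>3/2$, and of order $r\in(1,3/2]$ if $\sum_kp_k^{r/2}<\infty$. Yu and Miao (2026) add rates of convergence to several of these results. Growing or truncated alphabets are studied by Paninski (2003), Boucheron and Gassiat (2009) and Pietrzak et al.\ (2016). The closest result to ours is due to Mesner (2025), whose harmonic estimator is the Zhang--Grabchak estimator of Shannon's entropy (for this identity see Sch\"urmann (2015)). He proves asymptotic normality when $p_k=o(k^{-2})$, observes that the bias is not negligible when $p_k$ has order $k^{-2}$, and conjectures that his theorem also holds for the plug-in estimator.

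This paper gives a condition that is both necessary and sufficient. It applies to both estimators, to every deterministic normalization, and to all bounded, eventually monotone weights. That class contains every linear index listed by Zhang and Grabchak. No regularity of the tail of the distribution is assumed, and the influence function may have infinite variance. The normal limit that Mesner proved and the one he conjectured are special cases of the sufficiency. Necessity is the harder direction, because convergence in law does not by itself control a bias.

Section \ref{sec:prelim} fixes notation. In Section \ref{sec:linear} we approximate the estimators by sums of independent variables, and in Section \ref{sec:main} we use this to prove the main result, Theorem \ref{thm:main}. We also show there that monotonicity cannot simply be dropped. Section \ref{sec:rate} gives rates of convergence. In Section \ref{sec:renyi} we turn the criterion into explicit tail conditions for the entropies of Shannon and R\'enyi.

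\section{Preliminaries}\label{sec:prelim}

Let $X_1,\dots,X_n$, $n\ge2$, be iid on $\mathscr X=\{\ell_k;k\ge1\}$ with distribution $\mathbf p=\{p_k\}$. Let $K\le\infty$ be the number of positive $p_k$; sums over $k$ run over these. Let $x_k$ be the number of occurrences of $\ell_k$ and let $\hat p_k=x_k/n$. We also write $p(\ell_k)=p_k$ and $\hat p(\ell_k)=\hat p_k$. The letter $C$ denotes an absolute constant that may change between occurrences. Constants implied by $\mathcal O(\cdot)$ may depend on $\mathbf p$ and on the index.

Put $q_v(t)=t(1-t)^v$. The entropic basis consists of the numbers $\zeta_v=\sum_kq_v(p_k)$, $v\ge0$, and the linear diversity index with weights $w_v$ is
\[
\theta=\sum_{v\ge0}w_v\zeta_v=\sum_kf(p_k),\qquad f=\sum_{v\ge0}w_vq_v .
\]
Let $\bar w_v=\sup_{u\ge v}|w_u|$. We assume throughout that
\begin{equation}\label{A}
\sum_{v\ge0}\bar w_v\zeta_v<\infty .
\end{equation}
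Since $\sum_v\zeta_v=K$, this holds for bounded weights on a finite alphabet. The Zhang--Grabchak estimator and the plug-in estimator are
\[
\hat\theta_n^\sharp=\sum_{v=0}^{n-1}w_vZ_v
\quad\mbox{and}\quad
\hat\theta_n=\sum_kf(\hat p_k),
\qquad\mbox{where }Z_v=\sum_k\hat p_k\prod_{j=1}^v\Big(1-\frac{x_k-1}{n-j}\Big).
\]
The symbol $\tilde\theta_n$ stands for either of them. The quantity $Z_v$ is the probability that, in $v+1$ draws without replacement from the sample, a specified draw shows a letter different from all the others. Hence $\E Z_v=\zeta_v$, as in Zhang and Zhou (2010). Counting the distinct letters in $m\le n$ draws gives the rarefaction formula of Hurlbert (1971),
\begin{equation}\label{rare}
\sum_{v<m}Z_v=\sum_k\left[1-\binom{n-x_k}{m}\Big/\binom nm\right].
\end{equation}

Define
\[
B_n=\sum_{v\ge n}w_v\zeta_v,\qquad \bar B_n=\sum_{v\ge n}\bar w_v\zeta_v,\qquad
D_n=\sum_{m=0}^{n-1}\bar B_m=\sum_{v\ge0}\min(v+1,n)\bar w_v\zeta_v .
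\]
Then $\E\hat\theta^\sharp_n=\theta-B_n$ and $n|B_n|\le n\bar B_n\le D_n=o(n)$.

\begin{definition}
The weights are called regular if they are bounded and $\{w_v;v\ge v_0\}$ is monotone for some $v_0$.
\end{definition}

The weights of the Simpson, Gini--Simpson, generalized Simpson, Emlen and richness indices are regular. So are those of the Shannon and Tsallis entropies and of $h_r=\sum_kp_k^r$. Regular weights are eventually of one sign and eventually satisfy $\bar w_v\le2|w_v|$. For them, \eqref{A} just says that $\theta$ is finite, and $\bar B_n\le2|B_n|$ for large $n$.

The variable $\xi=f'(p(X_1))$ is integrable, see \eqref{trunc} below. Put
\[
\eta_i=f'(p(X_i))-\E\xi,\quad \sigma^2=\E\eta_1^2\in[0,\infty],\quad
S_n=\sum_{i=1}^n\eta_i,\quad V_n^2=\sum_{i=1}^n(\eta_i-S_n/n)^2 .
\]
The variance estimator of Zhang and Grabchak can be written as
\[
\hat\sigma_n^2=\sum_{k:x_k>0}\hat p_kf'(\hat p_k)^2-\Big(\sum_{k:x_k>0}\hat p_kf'(\hat p_k)\Big)^2 .
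\]

We use the following classical facts, see Gnedenko and Kolmogorov (1954) and Feller (1971, Section XVII.5). Suppose that $\sigma>0$ and let $\mu(y)=\E\,\xi^21[|\xi|\le y]$.
\begin{enumerate}
\item[(F1)] There are $b_n>0$ with $S_n/b_n\conl N(0,1)$ if and only if $\mu$ is slowly varying. One then says that $\xi$ is in the domain of attraction of the normal law. The admissible sequences are those with $b_n\sim\sigma\sqrt n$ if $\sigma<\infty$, and those with $b_n\to\infty$ and $b_n^2\sim n\mu(b_n)$ if $\sigma=\infty$. For such a sequence, $b_n/\sqrt n$ is slowly varying and $V_n/b_n\conp1$.
\item[(F2)] If $c_n\to\infty$ and $S_n/c_n\conp0$ along a subsequence, then along that subsequence $n\Pp(|\eta_1|>c_n)\to0$ and $nc_n^{-2}\Var(\eta_11[|\eta_1|\le c_n])\to0$.
\end{enumerate}

\section{Linear Approximation}\label{sec:linear}

Our first result shows that the accumulated bias bound $D_n$ controls every nonlinear term.

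\begin{theorem}\label{thm:linear}
For all weights and distributions satisfying \eqref{A} and all $n\ge2$,
\[
\E\big|n(\tilde\theta_n-\theta)-S_n\big|\le CD_n
\qquad\mbox{and}\qquad
\E\big|\sqrt n\,\hat\sigma_n-V_n\big|\le CD_n .
\]
\end{theorem}

The proof rests on three lemmas and on the elementary bounds
\begin{equation}\label{elem}
|q_v'(t)|\le Ce^{-vt/2},\qquad |q_v''(t)|\le Cve^{-vt/2},\qquad
\Pp(\mathrm{Bin}(v,t)\le1)\le Ce^{-vt/2},
\end{equation}
valid for $v\ge0$ and $t\in[0,1]$. Put $\psi_v=\sum_kp_ke^{-vp_k/16}$.

\begin{lemma}\label{lem:psi}
For $n\ge1$ we have $\sum_{v\ge0}\min(v+1,n)\bar w_v\psi_v\le CD_n$. In particular, $n^2\bar w_n\psi_n\le CD_n$.
\end{lemma}

\begin{proof}
Let $32u\le v<32(u+1)$ and $p\le1/2$. Then $e^{-vp/16}\le e^{-2up}\le(1-p)^u$, $\bar w_v\le\bar w_u$, and $\min(v+1,n)\le32\min(u+1,n)$. So the letters with $p_k\le1/2$ contribute at most $32^2D_n$. There is at most one other letter, and it contributes at most $\bar w_0\sum_v(v+1)e^{-v/32}\le CD_n$. The last claim holds because $\bar w_v\psi_v$ is nonincreasing.
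\end{proof}

Let $f_n=\sum_{v<n}w_vq_v$ and $\eta_{n,i}=f_n'(p(X_i))-\E f_n'(p(X_i))$. By \eqref{elem} we have $\E|q_v'(p(X_1))|\le C\psi_v$, so Lemma \ref{lem:psi} gives
\begin{equation}\label{trunc}
\E|\xi|\le CD_1,\qquad \E|f_n'(p(X_1))|\le CD_1,\qquad n\E|\eta_{n,1}-\eta_1|\le CD_n .
\end{equation}
Define $Q_n$ and $G_n\ge0$ by
\begin{equation}\label{decomp}
n(\hat\theta_n^\sharp-\theta)=\sum_{i=1}^n\eta_{n,i}+Q_n-nB_n,\qquad
G_n^2=\sum_k\Big(p_k\sum_{v=1}^{n-1}v|w_v|e^{-vp_k/4}\Big)^2 .
\end{equation}
Let $\E_i$ integrate out $X_i$, and let $\nabla_iY=Y-\E_iY$. The next lemma uses the decomposition of Hoeffding (1948). Bounding its nonlinear part by second differences is a standard device, see van Zwet (1984).

\begin{lemma}\label{lem:Q}
We have $\E Q_n^2\le\sum_{i=1}^n\E(\nabla_iQ_n)^2\le CG_n^2$ and $G_n\le CD_n$.
\end{lemma}

\begin{proof}
For $I\subseteq\{1,\dots,n\}$ let $\kappa(I)$ be the number of letters occurring exactly once in $\{X_i;i\in I\}$. Then $Z_v$ is the average of $\kappa(I)/(v+1)$ over the sets $I$ of size $v+1$.

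If $i\in I$ and the letter $X_i$ occurs $y$ times in $I\setminus\{i\}$, then $\kappa(I)-\kappa(I\setminus\{i\})=1[y=0]-1[y=1]$. Given $X_i$, this has mean $q_v'(p(X_i))$. A fraction $(v+1)/n$ of the sets $I$ contain $i$. Therefore $\E[n\hat\theta_n^\sharp\mid X_i]-n\E\hat\theta_n^\sharp=\eta_{n,i}$.

It follows that the Hoeffding decomposition of $Q_n$ has the form $\sum_{|J|\ge2}\phi_J$, where the $\phi_J$ are orthogonal and $\nabla_i\phi_J=1[i\in J]\phi_J$. Since $1\le|J|\le|J|(|J|-1)$, symmetry gives
\begin{equation}\label{ES}
\E Q_n^2\le\sum_i\E(\nabla_iQ_n)^2\le n(n-1)\E(\nabla_1\nabla_2Q_n)^2 .
\end{equation}
Now $\nabla_1\nabla_2\kappa(I)=0$ unless $I\supseteq\{1,2\}$. In that case $\nabla_1\nabla_2\kappa(I)=\nabla_1\nabla_2\chi_I$, where
\begin{align*}
\chi_I&=\kappa(I)-\kappa(I\setminus\{1\})-\kappa(I\setminus\{2\})+\kappa(I\setminus\{1,2\})\\
&=1[X_1=X_2]\,\big(1[y=1]-2\cdot1[y=0]\big),
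\end{align*}
and $y$ is now the count of the letter $X_1$ in $I\setminus\{1,2\}$. Such sets form a fraction $v(v+1)/(n(n-1))$ of all sets of size $v+1$. If $\bar\chi_v$ is the average of $\chi_I$ over them, then
\[
\nabla_1\nabla_2Q_n=\frac1{n-1}\nabla_1\nabla_2\sum_{v=1}^{n-1}vw_v\bar\chi_v .
\]
The sum vanishes unless $X_1=X_2$. Given $X_1=X_2=\ell_k$, the count $y$ is $\mathrm{Bin}(v-1,p_k)$, so $\bar\chi_v$ has conditional $L^2$ norm at most $Ce^{-vp_k/4}$ by \eqref{elem}. By Minkowski's inequality, applied conditionally, the sum has second moment at most $CG_n^2$. Since $\nabla_1\nabla_2$ is an orthogonal projection, \eqref{ES} gives the first claim. Finally, $G_n\le\sum_{v<n}v|w_v|\psi_v\le CD_n$.
\end{proof}

\begin{lemma}\label{lem:bin}
If $x$ is $\mathrm{Bin}(n,p)$, $\hat p=x/n$ and $0\le v\le n$, then
\[
\E\big[(\hat p-p)^2e^{-v\min(\hat p,p)/2}\big]\le\frac{Cp}{n}e^{-vp/8},
\qquad
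\E\big[e^{-x/2}1[x\ge1]\big]\le npe^{-np/4}.
\]
\end{lemma}

\begin{proof}
Let $z=e^{-v/(2n)}$, so that $v/4\le n(1-z)\le v/2$. We have
\[
\E[(x-np)^2z^x]=(1-p+pz)^n\,\E(x'-np)^2,
\]
where $x'$ is $\mathrm{Bin}(n,p')$ and $p'=pz/(1-p+pz)\in[pz,p]$. The first factor is at most $e^{-vp/4}$. The second is at most $np+n^2p^2(1-z)^2\le np(1+vp/2)$. The first claim now follows from $e^{-v\min(\hat p,p)/2}\le z^x+e^{-vp/2}$. For the second, take $v=n$ and note that $\E[xz^x]=npz(1-p+pz)^{n-1}\le np(1-p+pz)^n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
For $\hat\theta_n^\sharp$, the first bound follows from \eqref{trunc}, \eqref{decomp} and Lemma \ref{lem:Q}.

Let $Y_n=\bar w_n\sum_ke^{-x_k/2}1[x_k\ge1]$. Lemmas \ref{lem:bin} and \ref{lem:psi} give $n\E Y_n\le n^2\bar w_n\psi_n\le CD_n$. For $x_k\ge1$ we have $\sum_{v\ge n}\hat p_ke^{-v\hat p_k/2}\le4e^{-x_k/2}$, so
\begin{equation}\label{tail}
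\sum_k|(f-f_n)(\hat p_k)|+\sum_{k:x_k>0}\hat p_k|(f-f_n)'(\hat p_k)|\le CY_n .
\end{equation}
By Taylor's formula, \eqref{elem} and Lemma \ref{lem:bin},
\[
n\sum_k\E\big|f_n(\hat p_k)-f_n(p_k)-f_n'(p_k)(\hat p_k-p_k)\big|\le C\sum_{v<n}v|w_v|\psi_v\le CD_n .
\]
Here $\sum_kf_n(p_k)=\theta-B_n$ and $n\sum_kf_n'(p_k)(\hat p_k-p_k)=\sum_i\eta_{n,i}$. Together with \eqref{trunc} and \eqref{tail}, this proves the first bound for $\hat\theta_n$.

The numbers $\sqrt n\hat\sigma_n$ and $V_n$ are the Euclidean norms of the vectors $(f'(\hat p(X_i)))_{i\le n}$ and $(\eta_i)_{i\le n}$ after each is centered at its average. Centering is a contraction that annihilates constant vectors, and the Euclidean norm is at most the $\ell^1$ norm. Hence, by \eqref{tail},
\[
|\sqrt n\hat\sigma_n-V_n|\le CnY_n+\sum_k\sqrt{x_k}\,|f_n'(\hat p_k)-f_n'(p_k)|+\sum_i|\eta_{n,i}-\eta_i| .
\]
By \eqref{elem}, the Cauchy--Schwarz inequality and Lemma \ref{lem:bin},
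\[
\E\sqrt{x_k}\,|q_v'(\hat p_k)-q_v'(p_k)|\le Cv\sqrt{np_k}\sqrt{p_k/n}\;e^{-vp_k/16},\qquad v<n .
\]
So the middle term has mean at most $C\sum_{v<n}v|w_v|\psi_v\le CD_n$. The means of the other two terms have already been bounded.
\end{proof}

\section{Asymptotic Normality for Linear Diversity Indices}\label{sec:main}

In this section the weights and the distribution are fixed. As in Zhang and Grabchak (2016), we exclude the degenerate case $\sigma=0$.

\begin{theorem}\label{thm:main}
Assume \eqref{A} and $0<\sigma\le\infty$. Let $\tilde\theta_n$ be either $\hat\theta_n^\sharp$ or $\hat\theta_n$, and let $\{b_n\}$ be any positive sequence.
\begin{enumerate}
\item If $S_n/b_n\conl N(0,1)$ and $n\bar B_n/b_n\to0$, then
\begin{equation}\label{clt}
n(\tilde\theta_n-\theta)/b_n\conl N(0,1)
\end{equation}
and
\begin{equation}\label{stud}
\sqrt n(\tilde\theta_n-\theta)/\hat\sigma_n\conl N(0,1).
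\end{equation}
\item If the weights are regular, then \eqref{clt} holds if and only if
\begin{equation}\label{crit}
S_n/b_n\conl N(0,1)\qquad\mbox{and}\qquad nB_n/b_n\to0 .
\end{equation}
In that case \eqref{stud} holds as well.
\end{enumerate}
\end{theorem}

When $K<\infty$, the variance is finite and $\bar B_n$ decays exponentially, so Part 1 contains Theorem 2 of Zhang and Grabchak (2016) and its corollary. By (F1), Part 2 takes the following form at the usual rate.

\begin{corollary}\label{cor:rootn}
Let the weights be regular, $\theta$ finite and $\sigma>0$. Then $\sqrt n(\tilde\theta_n-\theta)$ converges to a nondegenerate centered normal law if and only if
\[
\sum_kp_kf'(p_k)^2<\infty\qquad\mbox{and}\qquad\sqrt n\sum_{v\ge n}w_v\zeta_v\to0 .
\]
The limit is then $N(0,\sigma^2)$.
\end{corollary}

To prove necessity we show that the lower tail of the estimation error is uniformly integrable on a suitable scale. This uses two one-sided bounds.

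\begin{lemma}\label{lem:onesided}
Suppose that $\{w_v;v\ge v_0\}$ is nonincreasing with limit $0$. There is a constant $A$ such that, for all $n\ge\max(v_0,2)$, we have $\eta_{n,i}\ge-A$ and $\hat\theta_n\le\hat\theta_n^\sharp+A/n$.
\end{lemma}

\begin{proof}
We can write
\begin{equation}\label{mix}
w_v=e_v+\sum_{m\ge1}d_m1[v<m],\qquad d_m\ge0,\quad e_v=0\mbox{ for }v\ge v_0 .
\end{equation}
The function $f_n$ and both estimators are linear in the weights. For the weights $1[v<m]$ we have $f_n(t)=1-(1-t)^{\min(m,n)}$, which is increasing. For the same weights, $\hat\theta_n=\sum_k[1-(1-\hat p_k)^m]\le\hat\theta_n^\sharp$. If $m\le n$, this follows from \eqref{rare} and $\binom{n-x}m/\binom nm\le(1-x/n)^m$. If $m>n$, it holds because $\hat\theta^\sharp_n$ is the number of observed letters.

The weights $e_v$ change $f_n'$ by a bounded amount, and $\E f_n'(p(X_1))$ is bounded by \eqref{trunc}. This proves the first claim. The second follows from $|Z_v-\sum_kq_v(\hat p_k)|\le\binom{v+1}2/n$. Indeed, these two terms are probabilities of the same event under sampling without and with replacement, and the two schemes can be coupled to agree unless an index is drawn twice.
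\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $T_n=n(\tilde\theta_n-\theta)$ and $T_n^\sharp=n(\hat\theta_n^\sharp-\theta)$.

In Part 1, $b_n$ is regularly varying with index $1/2$ by (F1). Karamata's theorem gives $\sum_{m=1}^nb_m/m\sim2b_n$, and so $D_n=\sum_{m<n}\bar B_m=o(b_n)$. Both conclusions follow from Theorem \ref{thm:linear} and $V_n/b_n\conp1$. This also proves sufficiency in Part 2, where $\bar B_n\le2|B_n|$ eventually.

Now assume \eqref{clt} with regular weights. If $K<\infty$, Part 1 applies with the sequence $\sigma\sqrt n$. Then $b_n\sim\sigma\sqrt n$, and \eqref{crit} follows. So let $K=\infty$. Then \eqref{A} forces $w_v\to0$. Changing the sign of all weights if necessary, we may assume that Lemma \ref{lem:onesided} applies. In what follows $n$ is large, so that $B_n=\bar B_n\ge0$.

Define $c_n$ and $\rho_n$ by
\begin{equation}\label{cn}
n\E\min(\eta_1^2/c_n^2,1)=1,\qquad \rho_n=c_n+D_n .
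\end{equation}
This is possible by continuity, because $\sigma>0$. The sequence $c_n$ increases to infinity, $\Pp(|\eta_1|>c_n)\le1/n$, and $c_n^2/n=\E\min(\eta_1^2,c_n^2)$ is positive and nondecreasing.

\emph{Step 1: the lower tail.} Let $\eta'_{n,i}=\min(\eta_{n,i},c_n)$. Since $\E\eta_{n,i}=0$, we can rewrite \eqref{decomp} as $T_n^\sharp=M_n+U_n-m_n$, where
\[
M_n=\sum_i(\eta'_{n,i}-\E\eta'_{n,i})+Q_n,\qquad
U_n=\sum_i(\eta_{n,i}-c_n)^+,\qquad m_n=\E U_n+nB_n\ge0 .
\]
Lemma \ref{lem:onesided} gives $\eta_{n,1}\ge-c_n$. Therefore
\[
(\eta_{n,1}')^2=\min(\eta_{n,1}^2,c_n^2)\le\min(\eta_1^2,c_n^2)+2c_n|\eta_{n,1}-\eta_1| .
\]
By \eqref{trunc}, \eqref{cn} and Lemma \ref{lem:Q}, it follows that $\E M_n^2\le C\rho_n^2$.

The event $\{\max_i\eta_i\le c_n\}$ has probability at least $(1-1/n)^n\ge1/4$. On this event,
\[
|T_n+m_n|\le|T_n-T_n^\sharp|+|M_n|+\sum_i|\eta_{n,i}-\eta_i| .
\]
The right side has mean at most $C\rho_n$, by Theorem \ref{thm:linear} and \eqref{trunc}. Markov's inequality then gives $\Pp(|T_n+m_n|\le C\rho_n)\ge1/8$.

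The distribution functions in \eqref{clt} converge uniformly. Hence the interval with center $-m_n/b_n$ and radius $C\rho_n/b_n$ has standard normal measure at least $1/9$. Its length is therefore bounded below, and it meets $[-2,2]$. Thus $b_n=\mathcal O(\rho_n)$ and $m_n=\mathcal O(\rho_n)$. As $U_n\ge0$, the negative part of $T_n^\sharp$ is at most $|M_n|+m_n$, and so
\begin{equation}\label{lower}
\E\big[(T_n^\sharp/\rho_n)^-\big]^2\le A'
\end{equation}
for some constant $A'$.

\emph{Step 2: $nB_n=o(\rho_n)$.} Fix $\lambda>0$ and let $\tau(y)=\max(-\lambda,\min(y,\lambda))$. This function is odd, nondecreasing and $1$-Lipschitz, and $y\ge\tau(y)-(y^-)^2/\lambda$. Lemma \ref{lem:onesided} gives $T_n^\sharp\ge T_n-A$. Hence, by \eqref{lower},
\[
-\frac{nB_n}{\rho_n}=\frac{\E T_n^\sharp}{\rho_n}\ge\E\tau(T_n/\rho_n)-\frac A{\rho_n}-\frac{A'}\lambda .
\]
The sequence $b_n/\rho_n$ is bounded. Along any subsequence on which it converges, $T_n/\rho_n$ converges to a centered, possibly degenerate, normal law. Therefore $\E\tau(T_n/\rho_n)\to0$. So $\limsup nB_n/\rho_n\le A'/\lambda$, and we let $\lambda\to\infty$.

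\emph{Step 3: $D_n=o(c_n)$.} Fix $\varepsilon\in(0,1/4)$. By Step 2, there is an $m_0$ such that
\[
D_{m+1}=D_m+B_m\le(1+\varepsilon/m)D_m+\varepsilon c_m/m,\qquad m\ge m_0 .
\]
We iterate this, using $\prod_{j=m+1}^{n-1}(1+\varepsilon/j)\le(n/m)^{1/4}$ and $c_m\le c_n\sqrt{m/n}$. The result is
\[
D_n\le\mathcal O(n^{1/4})+\varepsilon c_nn^{-1/4}\sum_{m=1}^{n-1}m^{-3/4}\le\mathcal O(n^{1/4})+4\varepsilon c_n .
\]
Since $c_n/\sqrt n$ is bounded below and $\varepsilon$ is arbitrary, $D_n=o(c_n)$.

\emph{Step 4: $c_n=\mathcal O(b_n)$.} Suppose that $b_n/c_n\to0$ along a subsequence. Along it $T_n/c_n\conp0$, and hence $S_n/c_n\conp0$ by Theorem \ref{thm:linear} and Step 3. Moreover, $n/c_n^2$ is bounded and $\E\eta_11[|\eta_1|\le c_n]\to0$. So (F2) gives $n\E\min(\eta_1^2/c_n^2,1)\to0$, contradicting \eqref{cn}.

Steps 3 and 4 show that $nB_n\le D_n=o(b_n)$. Theorem \ref{thm:linear} then gives $(T_n-S_n)/b_n\conp0$, and \eqref{crit} follows.
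\end{proof}

\begin{remark}
For regular weights and $K=\infty$, the condition $\sigma>0$ is automatic unless the index is the constant $w_0$. Indeed, by \eqref{mix}, applied after a change of sign if necessary, $f^{(v_0+2)}$ either vanishes identically or has no zero in $(0,1)$. If $\sigma=0$, then $f'$ takes one value infinitely often, and Rolle's theorem excludes the second case. So $f$ is a polynomial and $f'$ is constant.
\end{remark}

Nonnegativity of the weights is not a substitute for regularity, as we now show.

\begin{proposition}
There are nonnegative weights and a distribution satisfying \eqref{A}, $0<\sigma<\infty$ and $\sqrt nB_n\to0$, for which $\sqrt n(\hat\theta_n^\sharp-\theta)$ is not tight.
\end{proposition}

\begin{proof}
Let $a_1$ be a large integer, and define recursively
\[
K_j=a_j^8,\qquad v_j=\lfloor(K_je^{K_j}/a_j)^2\rfloor,\qquad\pi_j=1-e^{-K_j/v_j},\qquad a_{j+1}=v_j^3 .
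\]
For each $j$ take a group of $K_j$ letters of probability $\pi_j\sim K_j/v_j$, and give the remaining mass to one more letter. Let $w_v=K_j^{-2}$ on the block $v_j\le v<2v_j$, and $w_v=0$ outside the blocks. Then $f=\sum_jF_j$, where
\[
F_j(t)=K_j^{-2}\big[(1-t)^{v_j}-(1-t)^{2v_j}\big].
\]
Note that $0\le F_j(t)\le\min(v_jt,e^{-v_jt})$ and $|F_j'(t)|\le2v_j(1-t)^{v_j-1}$.

For large $j$, at most $K_j$ letters are heavier than those of group $j$, and each has probability at least $1/a_j$. The lighter letters have total mass at most $e^{-v_j}$. Hence $\sum_{v<2v_j}\zeta_v\le2K_j+1$, which gives \eqref{A}. It also follows that letters outside group $j$ contribute $o(1/v_j)$ to $\theta_j:=\sum_kF_j(p_k)$ and to $\E F_j'(p(X_1))^2$. Therefore
\[
\theta_j\sim\frac{e^{-K_j}}{K_j}\sim\frac1{a_j\sqrt{v_j}},\qquad
\E F_j'(p(X_1))^2=\mathcal O\big(K_j^{-2}v_je^{-2K_j}\big)=\mathcal O(a_j^{-2}).
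\]
Minkowski's inequality gives $\sigma<\infty$. We have $F_j'(\pi_j)\sim-e^{K_j}/a_j^2$, while the other blocks contribute $\mathcal O(a_j)$ to $f'(\pi_j)$. So $f'(\pi_j)\to-\infty$, and $\sigma>0$. For $2v_{j-1}\le n<2v_j$ we have $\sqrt nB_n\le\sqrt{2v_j}\sum_{i\ge j}\theta_i=\mathcal O(1/a_j)$.

Now write $a=a_j$ and take $n=a^4v_j$, so that $\sqrt n\theta_j\sim a$ and $n\pi_j=a^{12}-o(1)$. With probability tending to one, no lighter letter is observed and each of the at most $2a^8$ other letters has $x_k\ge a^{12}-a^8/4$. Indeed, by Chernoff's bound each such inequality fails with probability at most $e^{-a^4/50}$. By \eqref{rare} and $\binom{n-x}{v}/\binom nv\le(1-v/n)^x$, the contribution of block $j$ to $\hat\theta_n^\sharp$ is then at most
\[
K_j^{-2}\sum_{k:x_k>0}(1-a^{-4})^{x_k}\le CK_j^{-1}e^{-K_j-a^4/4}=o(\theta_j).
\]
Later blocks contribute nothing to $\hat\theta_n^\sharp$. Earlier blocks are estimated without bias. Since $Z_v$ is a $U$-statistic of degree $v+1$ with kernel in $[0,1]$, we have $\Var Z_v\le(v+1)/n$, see Hoeffding (1948). So their contribution has standard deviation at most $(2v_{j-1})^{3/2}/\sqrt n=\sqrt{8a/n}$. Altogether, $\Pp(\sqrt n(\hat\theta_n^\sharp-\theta)\le-a/2)\to1$ as $j\to\infty$.
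\end{proof}

\section{Rates of Convergence}\label{sec:rate}

Let $\sigma_n^2=\E\eta_{n,1}^2$ and let $\Phi$ be the standard normal distribution function. The constant in the next theorem is absolute, so both the weights and the distribution may change with $n$.

\begin{theorem}\label{thm:BE}
If \eqref{A} holds, $n\ge2$ and $\sigma_n>0$, then, with $G_n$ as in \eqref{decomp},
\[
\sup_x\left|\Pp\Big(\frac{\sqrt n(\hat\theta_n^\sharp-\theta)}{\sigma_n}\le x\Big)-\Phi\Big(x+\frac{\sqrt nB_n}{\sigma_n}\Big)\right|
\le\frac C{\sqrt n}\left(\frac{\E|\eta_{n,1}|^3}{\sigma_n^3}+\frac{G_n}{\sigma_n}\right).
\]
\end{theorem}

\begin{proof}
We use Theorem 2.1 of Chen and Shao (2007). Suppose that $W=\sum_ig_i$, where $g_i$ is a centered function of $X_i$ and $\E W^2=1$. Let $\Delta$ be a function of the sample, and let $\Delta_i$ be a function of $\{X_j;j\ne i\}$. Then
\[
\sup_x|\Pp(W+\Delta\le x)-\Phi(x)|\le6.1\sum_i\E|g_i|^3+\E|W\Delta|+\sum_i\E|g_i(\Delta-\Delta_i)| .
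\]
Take $g_i=\eta_{n,i}/(\sigma_n\sqrt n)$, $\Delta=Q_n/(\sigma_n\sqrt n)$ and $\Delta_i=\E_i\Delta$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:Q}, each of the last two terms is at most $CG_n/(\sigma_n\sqrt n)$. Now apply \eqref{decomp}.
\end{proof}

\begin{corollary}\label{cor:rate}
For $0<\sigma<\infty$ let $\delta_n=\sup_x|\Pp(\sqrt n(\hat\theta_n^\sharp-\theta)/\sigma\le x)-\Phi(x)|$.
\begin{enumerate}
\item For bounded weights and $K<\infty$, we have $\delta_n=\mathcal O(n^{-1/2})$.
\item For Shannon's entropy and $p_k\sim ak^{-\alpha}$ with $a>0$ and $\alpha>2$,
\[
\delta_n\sim\frac{a^{1/\alpha}\,\Gamma(1-1/\alpha)}{(\alpha-1)\sigma\sqrt{2\pi}}\;n^{1/\alpha-1/2}.
\]
\item For Shannon's entropy, $n\ge8$, and any distribution whose positive probabilities are all at least $(\ln n)/(2n)$,
\[
\delta_n\le\frac{C(\sqrt K+\ln n)}{\sigma\sqrt n}.
\]
\end{enumerate}
\end{corollary}

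\begin{proof}
We have $|\sigma_n-\sigma|\le\|\eta_1-\eta_{n,1}\|_2$. Also, $\sup_y|\Phi(\lambda y)-\Phi(y)|\le C|\lambda-1|$ for $\lambda\in[2/3,2]$. So, when $|\sigma_n-\sigma|\le\sigma/2$, Theorem \ref{thm:BE} gives
\begin{equation}\label{BE2}
\Big|\delta_n-\sup_x\big|\Phi(x+\sqrt nB_n/\sigma)-\Phi(x)\big|\Big|
\le\frac C\sigma\Big(\frac{\|\eta_{n,1}\|_\infty+G_n}{\sqrt n}+\|\eta_1-\eta_{n,1}\|_2\Big).
\end{equation}
In Part 1, $\|\eta_{n,1}\|_\infty$ and $G_n$ are bounded, while $B_n$ and $\|\eta_1-\eta_{n,1}\|_2$ decay exponentially.

For Shannon's entropy, $w_0=0$ and $w_v=1/v$ for $v\ge1$. Then $\|\eta_{n,1}\|_\infty\le C\ln n$ by \eqref{elem}, and $G_n^2\le\sum_k\min(np_k,4)^2$.

In Part 2, the standard asymptotics for the expected number $(v+1)\zeta_v$ of singletons, see Karlin (1967), give $\zeta_v\sim\alpha^{-1}a^{1/\alpha}\Gamma(1-1/\alpha)v^{1/\alpha-1}$. Hence
\[
B_n\sim(\alpha-1)^{-1}a^{1/\alpha}\Gamma(1-1/\alpha)n^{1/\alpha-1}.
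\]
Moreover, $G_n^2=\mathcal O(n^{1/\alpha})$. By \eqref{elem} and Minkowski's inequality,
\[
\|\eta_1-\eta_{n,1}\|_2\le C\sum_{v\ge n}\frac1v\Big(\sum_k\min(p_k,1/v)\Big)^{1/2}=\mathcal O\big(n^{1/(2\alpha)-1/2}\big).
\]
So the right side of \eqref{BE2} is $o(\sqrt nB_n)$. It remains to note that $\sup_x|\Phi(x+s)-\Phi(x)|\sim s/\sqrt{2\pi}$ as $s\downarrow0$.

In Part 3, we have $np_k\ge1$, $K\le n$ and $(1-p_k)^{n-1}\le e/\sqrt n$. Since
\[
(f-f_n)'(t)=\sum_{v\ge n}(1-t)^v/v-(1-t)^{n-1},
\]
it follows that $\|\eta_1-\eta_{n,1}\|_2\le e/\sqrt n$. Also, $\sqrt nB_n\le n^{-1/2}\sum_ke^{-np_k}\le K/n\le\sqrt{K/n}$. If $\sigma\ge2e/\sqrt n$, the claim follows from \eqref{BE2}. Otherwise it is trivial.
\end{proof}

\begin{remark}
For $p_k\propto k^{-\alpha}$, Yu and Miao (2026) obtain the bound $\mathcal O(n^{-\delta/2})$, for every $\delta<1/2-1/\alpha$, for the plug-in, Miller--Madow and jackknife estimators. Part 2 gives twice the limiting exponent for $\hat\theta_n^\sharp$, together with the exact constant. Part 3 gives asymptotic normality for alphabets of size up to order $n/\ln n$, provided that $\sigma$ stays away from zero.
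\end{remark}

\section{The Entropies of Shannon and R\'enyi}\label{sec:renyi}

In this section $\theta=h_r=\sum_kp_k^r$ if $r>0$ and $r\ne1$, and $\theta=-\sum_kp_k\ln p_k$ if $r=1$. Order the probabilities so that $p_1\ge p_2\ge\cdots$, and let $\nu(t)=\#\{k:p_k\ge1/t\}$. Call an estimator asymptotically normal if its error, multiplied by some positive deterministic sequence, converges in law to $N(0,1)$.

\begin{theorem}\label{thm:renyi}
Suppose that $\theta$ is finite and that $\mathbf p$ is not uniform on its support. Then $\tilde\theta_n$ is asymptotically normal if and only if the condition in the following table holds:
\[
\begin{array}{ll}
0<r<1/2: & K<\infty,\\[2pt]
r=1/2: & \sqrt{\nu(2t)}-\sqrt{\nu(t)}\to0\ \mbox{ as }t\to\infty,\\[2pt]
1/2<r<3/2:\quad & p_k=o\big(k^{-2/(2r-1)}\big),\\[2pt]
r\ge3/2: & \mbox{no condition.}
\end{array}
\]
In that case \eqref{stud} holds. Moreover, $\sqrt n(\tilde\theta_n-\theta)\conl N(0,\sigma^2)$, except when $r=1/2$ and $K=\infty$, where
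\[
2\sqrt{n/\nu(n)}\;(\tilde\theta_n-\theta)\conl N(0,1).
\]
\end{theorem}

By Theorem \ref{thm:linear} and the law of large numbers, $\tilde\theta_n\conp\theta$. So $\varphi(\tilde\theta_n)-\varphi(\theta)=(\varphi'(\theta)+o_p(1))(\tilde\theta_n-\theta)$ for any $\varphi$ differentiable at $\theta$. When $\varphi'(\theta)\ne0$, this transfers asymptotic normality in both directions, which gives the following.

\begin{corollary}
For $r\ne1$, the same table characterizes asymptotic normality of the resulting estimators of R\'enyi's entropy $(1-r)^{-1}\ln h_r$, Tsallis' entropy $(1-r)^{-1}(h_r-1)$ and Hill's number $h_r^{1/(1-r)}$.
\end{corollary}

\begin{proof}[Proof of Theorem \ref{thm:renyi}]
For $r\ne1$ the weights are $w_v=\prod_{i=1}^v(1-r/i)$. For every $r>0$ the weights are regular. They vanish eventually if $r\in\{2,3,\dots\}$, and $|w_v|$ has exact order $v^{-r}$ otherwise. The derivative $f'(t)$ is $rt^{r-1}$ or $-1-\ln t$. It is strictly monotone, so $\sigma>0$. If $K<\infty$, all conditions in the table hold and Corollary \ref{cor:rootn} applies. So let $K=\infty$.

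If $r\ge3/2$, then $\xi$ is bounded and $B_n=\mathcal O(n^{1-r}\zeta_n)=o(n^{-1/2})$, because $\zeta_n\to0$. Corollary \ref{cor:rootn} again applies.

Let $r<3/2$. For large $n$ we have $|B_n|\ge\zeta_{2n}\sum_{n\le v<2n}|w_v|$. Each letter with $1/(2n)\le p_k<1/n$ contributes at least $1/(32n)$ to $\zeta_{2n}$. Thus $\nu(2n)-\nu(n)=\mathcal O(n^r|B_n|)$. If \eqref{clt} holds, then Theorem \ref{thm:main} and (F1) show that $s_n=b_n/\sqrt n$ is slowly varying and
\begin{equation}\label{incr}
\nu(2n)-\nu(n)=o\big(n^{r-1/2}s_n\big).
\end{equation}

\emph{The case $r<1/2$.} The left side of \eqref{incr} is an integer, so it would vanish for large $n$. This contradicts $K=\infty$.

\emph{The case $1/2<r<3/2$.} Put $\beta=r-1/2\in(0,1)$. The condition in the table is equivalent to $\nu(t)=o(t^\beta)$. Since $tf'(t)^2=\mathcal O(t^{5\beta/3})$ on $(0,1]$, the weaker bound $\nu(t)=\mathcal O(t^{4\beta/3})$ already implies $\sigma<\infty$.

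If \eqref{clt} holds, summing \eqref{incr} over powers of $2$ gives this weaker bound. Then $s_n\to\sigma<\infty$, and summing \eqref{incr} again gives $\nu(t)=o(t^\beta)$. Conversely, if $\nu(t)=o(t^\beta)$, then
\[
\zeta_v\le\sum_k\min(p_k,1/v)=\int_v^\infty\nu(t)t^{-2}\,dt=o(v^{\beta-1}).
\]
Hence $w_v\zeta_v=o(v^{-3/2})$, and Corollary \ref{cor:rootn} applies.

\emph{The case $r=1/2$.} Here $\mu(y)=\nu(4y^2)/4$ and $\sigma=\infty$. Write $R(t)=\sqrt{\nu(t)}$.

Suppose that \eqref{clt} holds. By Theorem \ref{thm:main} and (F1), $s_n\to\infty$ and $\nu(4ns_n^2)\sim4s_n^2$. Potter's bound for slowly varying sequences gives $s_{2^jn}\le2^{1+j/4}s_n$ for all $j\ge0$ when $n$ is large. So \eqref{incr} yields
\[
0\le\nu(4ns_n^2)-\nu(n)\le\sum_{j\ge0:\,2^j\le4s_n^2}s_{2^jn}=\mathcal O(s_n^{3/2}).
\]
Hence $\nu(n)\sim4s_n^2$, and \eqref{incr} becomes $\nu(2n)-\nu(n)=o(R(n))$. It follows that $R(2n)-R(n)\to0$. For real $t$ we use $R(2t)-R(t)\le R(4\lfloor t\rfloor)-R(\lfloor t\rfloor)$.

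Conversely, suppose that $R(2t)-R(t)\to0$. This difference is then bounded on $(0,\infty)$. Since $\nu$ is monotone and $\nu(2t)/\nu(t)\to1$, both $\nu$ and $\mu$ are slowly varying. Also,
\[
R(n\nu(n))-R(n)=\mathcal O(\ln\nu(n))=o(R(n)).
\]
So $b_n=\frac12\sqrt{n\nu(n)}$ satisfies $b_n^2\sim n\mu(b_n)$, and $S_n/b_n\conl N(0,1)$ by (F1).

It remains to bound the bias. We have $p\sum_{v\ge n}v^{-1/2}e^{-vp}\le C\sqrt p\,e^{-np/2}$. Grouping the letters according to $2^jn<1/p_k\le2^{j+1}n$ gives
\[
\frac{nB_n}{b_n}\le C\sum_{j\in\mathbb Z}2^{-j/2}\exp(-2^{-j-2})\,\big[R(2^{j+1}n)-R(2^jn)\big]\,\frac{R(2^{j+1}n)+R(2^jn)}{R(n)} .
\]
The bracket is uniformly bounded and tends to zero for each $j$. The fraction is $\mathcal O(1+|j|)$, uniformly in large $n$. Dominated convergence gives $nB_n/b_n\to0$, and Theorem \ref{thm:main} applies.
\end{proof}

\begin{remark}
If $p_k\propto\exp(-k^\gamma)$ with $\gamma>0$, then $\sqrt{\nu(t)}=(\ln t+c)^{1/(2\gamma)}+o(1)$ for a constant $c$. So at order $1/2$ the estimators are asymptotically normal exactly when $\gamma>1/2$. For a geometric distribution the rate is $\sqrt{n/\ln n}$. The studentized statistic \eqref{stud} adjusts to this rate without modification.
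\end{remark}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Boucheron, S. and Gassiat, E. (2009). A Bernstein--von Mises theorem for discrete probability distributions. \emph{Electron. J. Stat.} 3, 114--148.
\item Chen, C., Grabchak, M., Stewart, A., Zhang, J. and Zhang, Z. (2018). Normal laws for two entropy estimators on infinite alphabets. \emph{Entropy} 20, 371.
\item Chen, L. H. Y. and Shao, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. \emph{Bernoulli} 13, 581--599.
\item Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.
\item Gnedenko, B. V. and Kolmogorov, A. N. (1954). \emph{Limit Distributions for Sums of Independent Random Variables}. Addison-Wesley.
\item Grabchak, M. and Zhang, Z. (2018). Asymptotic normality for plug-in estimators of diversity indices on countable alphabets. \emph{J. Nonparametr. Stat.} 30, 774--795.
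\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.
\item Hurlbert, S. H. (1971). The nonconcept of species diversity: a critique and alternative parameters. \emph{Ecology} 52, 577--586.
\item Karlin, S. (1967). Central limit theorems for certain infinite urn schemes. \emph{J. Math. Mech.} 17, 373--401.
\item Mesner, O. C. (2025). The harmonic entropy estimator: minimax optimality and semiparametric efficiency for infinite alphabets. arXiv:2505.20153.
\item Paninski, L. (2003). Estimation of entropy and mutual information. \emph{Neural Comput.} 15, 1191--1253.
\item Pietrzak, M., Rempa{\l}a, G. A., Seweryn, M. and Weso{\l}owski, J. (2016). Limit theorems for empirical R\'enyi entropy and divergence with applications to molecular diversity analysis. \emph{TEST} 25, 654--673.
\item Sch\"urmann, T. (2015). A note on entropy estimation. \emph{Neural Comput.} 27, 2097--2106.
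\item van Zwet, W. R. (1984). A Berry--Esseen bound for symmetric statistics. \emph{Z. Wahrsch. Verw. Gebiete} 66, 425--440.
\item Yu, Z. and Miao, Y. (2026). Berry--Esseen bounds for estimators of entropy and diversity indices on countable alphabets. arXiv:2604.11489.
\item Zhang, X. (2013). \emph{Asymptotic Normality of Entropy Estimators}. Ph.D. dissertation, University of North Carolina at Charlotte.
\item Zhang, Z. (2012). Entropy estimation in Turing's perspective. \emph{Neural Comput.} 24, 1368--1389.
\item Zhang, Z. and Grabchak, M. (2016). Entropic representation and estimation of diversity indices. \emph{J. Nonparametr. Stat.} 28, 563--575. Theorem numbers refer to arXiv:1403.3031.
\item Zhang, Z. and Zhang, X. (2012). A normal law for the plug-in estimator of entropy. \emph{IEEE Trans. Inform. Theory} 58, 2745--2747.
\item Zhang, Z. and Zhou, J. (2010). Re-parameterization of multinomial distributions and diversity indices. \emph{J. Statist. Plann. Inference} 140, 1731--1738.
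\end{list}

\end{document}
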